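\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}_n}
\newcommand{\Ravg}{\overline{\mathfrak{R}}_n}

\begin{document}
\title{One Class Is Enough: A Short Proof of the\\
Multi-class Risk Bound with Inexact Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers with very many classes are often trained with margins that are
only approximately computed. The main theorem of Belyy and Sholokhov bounds
the risk of such a classifier by its approximate empirical loss and a
Rademacher term linear in the number of classes. As printed, that theorem is
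false. We make three corrections, show by examples that none can be omitted,
and give a short proof of the corrected theorem with the original confidence
level and the original constants in the complexity and deviation terms. The
proof treats the loss, the margin and the maximum over classes in a single
step, by comparing two hypotheses on the one class where they differ most.
It needs no induction over classes, Gaussian comparison or Khintchine
inequality. The only theorem it imports is McDiarmid's inequality.
\end{abstract}

\section{Introduction}

In text categorization, image annotation and recommendation, a classifier may
have to choose among tens of thousands of labels. Finding the strongest
competitor of the true label is then expensive, and training algorithms use
an approximate search instead. Belyy and Sholokhov~\cite[Theorem~1]{memoir}
state a risk bound for classifiers trained in this way, for general and for
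kernel-based hypotheses.

The hard part of such a bound is to pass from the complexity of the margin
loss to that of the individual class scores. Koltchinskii and
Panchenko~\cite{kp} did so at a cost quadratic in the number of classes.
Later proofs reach a linear cost by applying scalar contraction repeatedly
inside an induction over classes~\cite{kms,mr,mrt}. Others use a Gaussian
comparison~\cite{lei}, or a Euclidean vector contraction that rests on the
Khintchine inequality~\cite{maurer,ckmy}.

In this paper, we show that the multi-class case takes no more work than the
binary one. The usual proof of scalar contraction~\cite{mz} looks at only two
hypotheses at a time. For two given hypotheses, the difference of the losses
is controlled by the score of a single class, and all the other classes can
be averaged out. Specifically, we
\begin{enumerate}
\item prove the general and the kernel bound from this observation;
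\item account for failures of the approximate search by Markov's inequality,
with no independence assumption;
\item identify the corrections that the statement in~\cite{memoir} needs, and
prove that they are necessary.
\end{enumerate}

The next section gives the setting, the theorem and its complete proof, and
then relates the theorem to the printed statement. After that we compare the
argument with earlier proofs and credit its ingredients.

\section{Multi-class Classification with Inexact Margin}

Let $S=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, be drawn i.i.d.\ from a distribution
$\mathcal D$ on $\XX\times\YY$, where $\YY=\{1,\dots,C\}$ and $C\ge2$. Let
$\FF$ be a nonempty class of functions $\XX\times\YY\to\mathbb R$, not
necessarily bounded. As usual, the suprema below are assumed measurable. The
margin and the risk of $f\in\FF$ are
\[
m_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y'),\qquad
R(f)=\Prob_{z\sim\mathcal D}\,[m_f(z)\le0].
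\]

Training returns a classifier $\hat f\in\FF$ and estimates
$\bar m_1,\dots,\bar m_n$ of its margins on the sample. Typically
$\bar m_i=\hat f(x_i,y_i)-\hat f(x_i,y_i')$, where $y_i'\neq y_i$ is found by a
randomized search, but we allow $\hat f$ and the estimates to depend on $S$
and on additional randomness in any way. The margin is
\emph{$(\alpha,\beta)$ inexact} if
\begin{equation}\label{eq:inexact}
\Prob\,[\bar m_i-m_{\hat f}(z_i)>\alpha]\le\beta,\qquad i=1,\dots,n.
\end{equation}
The empirical hinge loss at scale $\gamma>0$ is
$\widehat R_{\gamma,n}(\bar m)=\frac1n\sum_i(1-\bar m_i/\gamma)_+$. For
$\rho>0$ and $\varepsilon\ge0$, we state the bound with the clipped loss
\begin{equation}\label{eq:L}
\widehat L=\frac1n\sum_{i=1}^n
\min\bigl\{1,(1+\varepsilon-\bar m_i/\rho)_+\bigr\}
\;\le\;(1+\varepsilon)\,\widehat R_{\rho(1+\varepsilon),n}(\bar m).
\end{equation}

The letters $\sigma$ and $\tau$, with or without indices, denote independent
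uniform signs. The scores of class $k$ form the set
$\HH_k=\{f(\cdot,k):f\in\FF\}$, and we put
\[
\Rad(\HH_k)=\E_\sigma\sup_{h\in\HH_k}\frac1n\sum_{i=1}^n\sigma_ih(x_i),
\qquad
\Ravg=\frac1C\sum_{k=1}^C\Rad(\HH_k).
\]
When all classes have the same set of scores $\HH$, this is just
$\Ravg=\Rad(\HH)$.

We use McDiarmid's inequality~\cite{mcd} in the following form. If $Z$ is a
function of $n$ independent variables, and changing any one of them changes
$Z$ by at most $c/n$, then $\Prob[Z-\E Z>a]\le\exp(-2na^2/c^2)$ for all
$a\ge0$.

\begin{theorem}\label{thm:main}
Fix $\rho>0$, $\varepsilon\ge0$ and $0<\delta<1$. If $\hat f\in\FF$ is trained
with an $(\varepsilon\rho,\delta/n)$ inexact margin, then with probability at
least $1-\delta$,
\begin{equation}\label{eq:main}
R(\hat f)\le\widehat L+\frac{4C}{\rho}\,\Ravg
+3\sqrt{\frac{\log(4/\delta)}{2n}}.
\end{equation}
Suppose in addition that $\phi$ maps $\XX$ into a Hilbert space, that
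$\|\phi(x)\|\le r$ for all $x$, and that $\FF$ consists of the functions
$f(x,k)=\langle\omega_k,\phi(x)\rangle$ with
$\sum_k\|\omega_k\|^2\le\Omega^2$. Then, on the same event,
\begin{equation}\label{eq:kernel}
R(\hat f)\le\widehat L+\frac{4\sqrt C}{\rho}\sqrt{\frac{r^2\Omega^2}{n}}
+3\sqrt{\frac{\log(4/\delta)}{2n}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $g_f(z)=\min\{1,(1-m_f(z)/\rho)_+\}$. Then $0\le g_f\le1$ and
$R(f)\le\E_z g_f(z)$. Each of the two terms of the margin moves by at most the
largest change of a score, so
\begin{equation}\label{eq:lip}
g_f(x,y)-g_{f'}(x,y)\le\frac2\rho\max_k|f(x,k)-f'(x,k)|.
\end{equation}
Define three functions of the sample, with suprema over $f\in\FF$:
\begin{gather*}
D=\sup_f\Bigl[\E_z g_f(z)-\frac1n\sum_ig_f(z_i)\Bigr],\\
N=\E_\sigma\sup_f\frac1n\sum_i\sigma_ig_f(z_i),\qquad
V=\E_\tau\sup_f\frac1n\sum_{i,k}\tau_{ik}f(x_i,k).
\end{gather*}

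\emph{Step 1: one class is enough.} We claim that for every $z=(x,y)$ and
every $u:\FF\to\mathbb R$,
\begin{equation}\label{eq:key}
\E_\sigma\sup_f\bigl[u(f)+\sigma g_f(z)\bigr]\le
\E_\tau\sup_f\Bigl[u(f)+\frac2\rho\sum_k\tau_kf(x,k)\Bigr],
\end{equation}
where the value $+\infty$ is allowed. Fix $f_+,f_-\in\FF$.
By~\eqref{eq:lip}, there are a class $j$ and a sign $s$ with
\[
g_{f_+}(z)-g_{f_-}(z)\le\frac{2s}\rho\bigl(f_+(x,j)-f_-(x,j)\bigr).
\]
On the right of~\eqref{eq:key}, choose $f=f_+$ if $\tau_j=s$, and $f=f_-$
otherwise. This choice depends on $\tau_j$ alone, so every term with $k\ne j$
has mean zero. The right side is therefore at least
\[
\frac{u(f_+)+u(f_-)}2+\frac s\rho\bigl(f_+(x,j)-f_-(x,j)\bigr)
\ge\frac{u(f_+)+g_{f_+}(z)}2+\frac{u(f_-)-g_{f_-}(z)}2.
\]
Taking the supremum over $f_+$ and $f_-$ proves~\eqref{eq:key}.

Now use~\eqref{eq:key} for $i=1,\dots,n$ in turn, to replace the term
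$\sigma_ig_f(z_i)$ of $nN$ by $\frac2\rho\sum_k\tau_{ik}f(x_i,k)$. Each time,
condition on the signs of the other $n-1$ terms and let $u$ be the sum of
those terms. This gives $N\le2V/\rho$ for every sample.

\smallskip
\emph{Step 2: concentration.} Let $(z_i')$ be an independent copy of $S$.
Jensen's inequality and the symmetry between $z_i$ and $z_i'$ give
\[
\E D\le\E\sup_f\frac1n\sum_i\bigl(g_f(z_i')-g_f(z_i)\bigr)
=\E\sup_f\frac1n\sum_i\sigma_i\bigl(g_f(z_i')-g_f(z_i)\bigr)\le2\,\E N.
\]
Let $t=3\sqrt{\log(4/\delta)/(2n)}$, and note that $t>1/n$. We may assume
$t\le1$, since otherwise both bounds exceed $1$. Changing one example changes
each of $D$ and $N$ by at most $1/n$, so McDiarmid's inequality with $c=3$
yields
\[
\Prob\Bigl[D-2N>t-\frac1n\Bigr]
\le e^{-2n(t-1/n)^2/9}\le\frac\delta4\,e^{4t/9}\le\frac\delta2.
\]

\emph{Step 3: inexact margins.} Call $i$ bad if
$\bar m_i-m_{\hat f}(z_i)>\varepsilon\rho$. The expected number of bad indices
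is at most $\delta$. By Markov's inequality, there are two or more with
probability at most $\delta/2$. If $i$ is not bad, then $g_{\hat f}(z_i)$ is at
most the $i$-th summand in~\eqref{eq:L}, and if $i$ is bad it is at most $1$.
Together with Steps 1 and 2, this shows that with probability at least
$1-\delta$,
\[
R(\hat f)\le\frac1n\sum_ig_{\hat f}(z_i)+D
\le\Bigl(\widehat L+\frac1n\Bigr)+\Bigl(2N+t-\frac1n\Bigr)
\le\widehat L+\frac4\rho V+t.
\]

Taking the supremum in $V$ separately for each class gives $V\le C\,\Ravg$,
which proves~\eqref{eq:main}. For kernel hypotheses, the Cauchy--Schwarz and
Jensen inequalities give
\[
V\le\frac\Omega n
\Bigl(\sum_k\E_\tau\Bigl\|\sum_i\tau_{ik}\phi(x_i)\Bigr\|^2\Bigr)^{1/2}
=\frac\Omega n\Bigl(C\sum_i\|\phi(x_i)\|^2\Bigr)^{1/2}
\le r\Omega\sqrt{\frac Cn},
\]
which proves~\eqref{eq:kernel}.
\end{proof}

\paragraph{Uniformity.} Steps 1 and 2 hold for all of $\FF$ at once. Suppose
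that every $f\in\FF$ has its own margin estimates, and call $i$ bad if some
$f$ has its margin at $z_i$ overestimated by more than $\varepsilon\rho$. If
each $i$ is bad with probability at most $\delta/n$, then Step 3 gives both
bounds for all $f\in\FF$ simultaneously.

\subsection{Relation to the Printed Statement}

Theorem~1 of~\cite{memoir} asserts that
\begin{equation}\label{eq:printed}
R(\hat f)\le\widehat R_{\rho(1+\varepsilon),n}(\bar m)
+\frac{4C}\rho\,\Rad(\HH_C)+3\sqrt{\frac{\log(4/\delta)}{2n}},
\end{equation}
and that $\Rad(\HH_C)$ may be replaced by $\sqrt{r^2\Omega^2/n}$ for kernel
hypotheses. Our kernel term is smaller by a factor $\sqrt C$. Apart from this
gain and the clipping of the loss, Theorem~\ref{thm:main} departs from the
printed statement in three places. Each change is needed even after the other
two are made.

The first two are shown by one example. Let $\XX$ be a single point, let
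$C=3$, and let the label always be $1$. Let $\FF$ contain only the function
with scores $(0,0,-a)$, where $a>0$, and let the search always return class
$3$. Then
\begin{equation}\label{eq:example}
m_{\hat f}(z_i)=0,\qquad \bar m_i=a,\qquad R(\hat f)=1,\qquad
\Rad(\HH_k)=0\quad\text{for all }k.
\end{equation}
This function also lies in the kernel class with $\phi\equiv1$ and
$\Omega=a$, whose complexity term tends to zero with $n$. So the example
applies to the kernel bound too.

\paragraph{Direction of the error.} The definition in~\cite{memoir} bounds
$m_f-\bar m_f$ from above. A margin taken against any particular competitor is
at least the exact margin, so that condition always holds. With
$a=\rho(1+\varepsilon)$ in~\eqref{eq:example}, the empirical loss vanishes,
and~\eqref{eq:printed} becomes $1\le o(1)$ as $n\to\infty$. It is the
overestimate that must be bounded, as in~\eqref{eq:inexact}. In particular,
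any bound on $|\bar m_f-m_f|$ suffices.

\paragraph{Scale of the hinge loss.} Let $\varepsilon>0$ and take
$a=\varepsilon\rho$ in~\eqref{eq:example}. Every estimate is now within
$\varepsilon\rho$ of the truth, yet~\eqref{eq:printed} becomes
$1\le1/(1+\varepsilon)+o(1)$. Hence the hinge loss must carry a coefficient of
at least $1+\varepsilon$. By~\eqref{eq:L}, Theorem~\ref{thm:main} attains
exactly this coefficient.

The theorem does give coefficient $1$ under two other readings of the printed
statement. First, $\widehat L$ is at most the fraction of examples with
$\bar m_i<\rho(1+\varepsilon)$, so no factor is needed if the empirical loss
counts margin errors. Second, the printed direction of the error would be
natural for estimates satisfying $\bar m_i\le m_{\hat f}(z_i)$. For these,
apply the theorem with $\varepsilon=0$ and use
$\min\{1,(1-v/\rho)_+\}\le(1-v/\gamma)_+$, which holds for all real $v$ and all
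$\gamma\ge\rho$. Taking $\gamma=\rho(1+\varepsilon)$ recovers the printed hinge
term.

\paragraph{Scores of all classes.} The set $\HH_C$ describes only the last
class. If all the $\HH_k$ coincide, as they do for kernel hypotheses, our
complexity term in~\eqref{eq:main} equals the printed one. In general $\HH_C$
is not enough. Let $C=2$, let $x$ be uniform on $\{1,\dots,2n\}$, and let the
label always be $1$. Let $\FF$ consist of the functions
\[
f_A(x,1)=\rho(1+\varepsilon)\mathbf 1_{x\in A},\qquad f_A(x,2)=0,\qquad
A\subseteq\{1,\dots,2n\}.
\]
Take $A=\{x_1,\dots,x_n\}$ and use exact margins. Both the empirical loss and
$\Rad(\HH_2)$ vanish, while the risk is at least $1/2$. This
contradicts~\eqref{eq:printed} for large $n$. The customary choice
$\HH=\bigcup_k\HH_k$ of~\cite{mrt} is covered by our theorem, since
$\Ravg\le\Rad(\HH)$.

\section{Comparison with Existing Proofs}

\paragraph{Baselines.} Step 2 is the standard symmetrization and concentration
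argument~\cite{kp,bm}, and each of the following routes needs it as well. They
differ in what they require in place of Step 1.
\begin{itemize}
\item \textsc{Induction over classes.} The proof of Kuznetsov, Mohri and
Syed~\cite{kms}, presented in~\cite[Lemma~9.1 and Theorem~9.2]{mrt}, modifies
the margin to remove the constraint $y'\ne y$ and removes the loss by scalar
contraction. It then splits the margin in two. The true-class score is handled
through label indicators, and the maximum by an induction over classes with a
further contraction at every stage. Maximov and Reshetova~\cite{mr} also use
such an induction, and~\cite{memoir} likewise argues class by class. Step 1
replaces all of this, and is about as long as the proof of the scalar
contraction lemma alone.
\item \textsc{Gaussian comparison.} Lei et al.~\cite{lei} use a Slepian-type
comparison theorem. It yields Gaussian complexities, and returning to
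Rademacher complexities costs a logarithmic factor in general.
\item \textsc{Euclidean vector contraction.} The inequality of
Maurer~\cite{maurer} and Cortes et al.~\cite{ckmy} also gives $N\le2V/\rho$,
because the loss is $\sqrt2/\rho$-Lipschitz in the Euclidean norm of the
scores. This is the closest earlier route. Its proof combines term-by-term
replacement with the Khintchine inequality, and to reach the constant $4$
in~\eqref{eq:main} it needs Szarek's sharp constant $\sqrt2$~\cite{szarek}.
Step 1 reaches the same constant using only the fact that an independent sign
has mean zero.
\end{itemize}

\paragraph{Origin of the ideas.} Replacing one term at a time by comparing two
hypotheses is the method of Meir and Zhang~\cite{mz}. Doing so with one sign
per example and class follows~\cite{maurer,ckmy}, and Step 1 is a maximum-norm
variant of their argument. The coordinate on which two near-maximizers differ
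most also appears in~\cite[Lemma~6]{ckmy}, where it enters the final bound as a
random index. Gonon et al.~\cite[Appendix~D]{gonon} prove a contraction without
the factor $\sqrt2$ for the $k$-th largest coordinate of a vector. The rate
$\sqrt C$ in~\eqref{eq:kernel} is known~\cite{lei,ckmy}, and the last display
of our proof is the computation in~\cite{maurer}. The simplification offered
here is to let the sign of one class decide between the two hypotheses, and to
apply this to the whole margin loss at once.

\paragraph{Failures of the search.} The proof in~\cite{memoir} takes all $n$
estimates to be accurate with probability $1-\delta/2$. The hypothesis
guarantees this only with probability $1-\delta$, which leaves nothing for
concentration. Step 3 tolerates one failure instead, and Step 2 absorbs its
cost $1/n$. Thus the failure probability $\delta/n$ and the deviation term both
stay as printed.

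\section{Conclusion}

We gave a short proof of the inexact margin risk bound for general and
kernel-based multi-class classifiers, in a corrected form whose three changes
are forced by counterexamples. All of the multi-class difficulty lies in
inequality~\eqref{eq:key}, and its proof involves two hypotheses, one class and
one random sign.

\begin{thebibliography}{99}

\bibitem{memoir} A.~Belyy and A.~Sholokhov. MEMOIR: Multi-class extreme
classification with inexact margin. arXiv:1811.09863, 2018.

\bibitem{kp} V.~Koltchinskii and D.~Panchenko. Empirical margin distributions
and bounding the generalization error of combined classifiers. \emph{Annals of
Statistics}, 30(1):1--50, 2002.

\bibitem{kms} V.~Kuznetsov, M.~Mohri, and U.~Syed. Multi-class deep boosting.
In \emph{NIPS}, 2014.

\bibitem{mr} Y.~Maximov and D.~Reshetova. Tight risk bounds for multi-class
margin classifiers. arXiv:1507.03040, 2015.

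\bibitem{mrt} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of
Machine Learning}. MIT Press, second edition, 2018.

\bibitem{lei} Y.~Lei, \"U.~Dogan, A.~Binder, and M.~Kloft. Multi-class SVMs:
From tighter data-dependent generalization bounds to novel algorithms. In
\emph{NIPS}, 2015.

\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher
complexities. In \emph{ALT}, 2016. arXiv:1605.00251.

\bibitem{ckmy} C.~Cortes, V.~Kuznetsov, M.~Mohri, and S.~Yang. Structured
prediction theory based on factor graph complexity. In \emph{NIPS}, 2016.
arXiv:1605.06443.

\bibitem{mz} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian
mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860,
2003.

\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press,
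1989.

\bibitem{bm} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian
complexities: Risk bounds and structural results. \emph{Journal of Machine
Learning Research}, 3:463--482, 2002.

\bibitem{szarek} S.~J. Szarek. On the best constants in the Khinchin
inequality. \emph{Studia Mathematica}, 58:197--208, 1976.

\bibitem{gonon} A.~Gonon, N.~Brisebarre, E.~Riccietti, and R.~Gribonval. A
path-norm toolkit for modern networks: consequences, promises and challenges.
arXiv:2310.01225, 2023.

\end{thebibliography}
\end{document}
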